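# The one-loop formula for random Euclidean matching is exact at first order in the dilution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum perfect matching of random points on the $d$-dimensional torus, when each pair is available with probability $q$ and costs the $p$-th power of its distance. Let $d\ge2$ and $0<p<d$ be fixed, and take the thermodynamic limit first. We prove that the rescaled optimal cost tends to the Mézard–Parisi value as $q\to0$, and that its derivative at $q=0$ is the sum of all the polygon diagrams computed with replicas by Lucibello, Parisi and Sicuro. The result holds at zero temperature and for perfect matchings, where the one-loop propagator is massless. The proof rests on an exact identity for the excess over the mean field cost and on a sum rule for alternating paths.

## I. Introduction

Take an even number $N$ of independent uniform points $x_1,\dots,x_N$ on the unit torus in dimension $d$. Declare each pair *open* with probability $q$, independently. An open pair costs $w(x_i-x_j)$, where $w(z)=|z|^p$. A closed pair costs $d^p$, which is more than any open pair; this convention only ensures that a perfect matching exists. Let $\mathcal E_N^*$ be the minimum cost of a perfect matching, and put
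$$\hat{\mathcal E}(q)=\lim_{N\to\infty}N^{-1}(qN)^{p/d}\,\mathbb E\,\mathcal E_N^*.\tag{1}$$
The case $q=1$ is the random Euclidean matching problem. Throughout, $d\ge2$ and $r=d/p>1$.

For independent costs, Mézard and Parisi [2] expressed the optimum through the equation
$$G(u)=\int_{\mathbb R^d}F(w(z)-u)\,dz,\qquad F=e^{-G}.\tag{2}$$
Their prediction was established by Aldous [3] for $r=1$, and by Wästlund [4] and Salez [5] for $r>1$. We use Salez's theorem that, for $r>1$, Eq. (2) has exactly one solution of the form $F(u)=\mathbb P(Z>u)$ with $Z$ a real random variable. The mean field cost is
$$\mathcal E_{\rm mf}=\mathbb EZ+\frac12\int FG=\frac r2\int FG,\tag{3}$$
where the second equality is checked in Appendix C.

In Euclidean space the costs around a cycle are correlated. Mézard and Parisi [6] computed the effect of triangles. Houdayer, Boutet de Monvel and Martin [7] tested this numerically and questioned whether an expansion in such correlations captures the true constant. Lucibello, Parisi and Sicuro [1] organized the corrections as a cluster expansion and evaluated all polygons, extending a finite size computation of Parisi and Ratiéville [8]. Their formula uses the kernels
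$$\mathsf H(t,k)_{uv}=\sqrt{F(u)F(v)}\int e^{ik\cdot z}\,\delta(u+v-2t-w(z))\,dz,\qquad \mathsf K(k)_{uv}=\sqrt{F(u)F(v)}\int_{w(z)<u+v}e^{ik\cdot z}dz .$$
The polygon with $E$ edges contributes
$$\mathcal E_E=\int\frac{d^dk}{(2\pi)^d}\Big[\frac{(-1)^E}2\operatorname{tr}\mathsf H^{E-1}(0,k)\mathsf K(k)+\frac{\mathbf 1_{E\text{ odd}}}E\int_0^\infty\operatorname{tr}\mathsf H^E(t,k)\,dt\Big].\tag{4}$$

The momentum integral forces the polygon to close, and we take the resulting expression in position space as the definition. Let $x_0=x_E=0$, $w_i=w(x_i-x_{i-1})$ and $d\mathbf x=dx_1\cdots dx_{E-1}$. Set $u_i=w_i-u_{i-1}$. For odd $E$, let $y_0,\dots,y_E=y_0$ solve $y_{i-1}+y_i=w_i$. Then
$$\mathcal E_E=\frac{(-1)^E}2P_E+\frac{O_E}{2E},\tag{5}$$
$$P_E=\iint\prod_{i=0}^{E-1}F(u_i)\,\mathbf 1\{u_{E-1}+u_0>w_E\}\,du_0\,d\mathbf x,\qquad O_E=\mathbf 1_{E\text{ odd}}\int\!\!\int_0^\infty\prod_{i=0}^{E-1}F(y_i+t)\,dt\,d\mathbf x .$$

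In Ref. [1], keeping only the polygons is an uncontrolled approximation. Dilution formally multiplies a diagram with $E$ edges and $V$ vertices by $q^{E-V+1}$, so $q$ counts loops. It plays the role of $1/M$ in the $M$-layer construction of Vontobel [9] and Altieri *et al.* [10]. We prove that the one-loop term is correct.

**Theorem.** *Let $d\ge2$ and $0<p<d$. For every $q\in(0,1)$ the limit (1) exists and is at least $(q/|\ln(1-q)|)^{p/d}\,\mathcal E_{\rm mf}$. The series $\sum_{E\ge3}\mathcal E_E$ converges, absolutely if $d\ge3$, and*
$$\hat{\mathcal E}(q)=\mathcal E_{\rm mf}+q\sum_{E=3}^\infty\mathcal E_E+o(q)\qquad(q\to0).\tag{6}$$

The closest rigorous results we know concern the leading term, either for independent costs [3–5] or as $d\to\infty$ [11]. The main obstacle at the next order is the zero mass observed in Ref. [1]. The operator $\mathsf H(0,0)$ has eigenvalue one, so the cavity recursion has no contraction to damp the effect of long cycles.

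Several of our tools adapt known ideas. These are the penalized problem and its recursion [4], interpolation with independent cavity fields [12], ghost fields [13], Aldous's proof of optimality [3], and the use of expansion to find short alternating paths [14]. We use Mecke's formula for Poisson processes [15] throughout.

Section II introduces a family of massive problems and an exact identity for their cost. Section III bounds the fluctuations of the cavity fields. Section IV derives the polygons at positive mass, and Section V removes the mass. The Appendices contain the remaining proofs.

## II. Interpolation at fixed saddle point

Let $R(t)\propto t_+^r$ be the volume of $\{w<t\}$. Its derivative $\rho$ is nondecreasing. Define
$$(\mathsf S\phi)(x,u)=\int\phi(y,w(x-y)-u)\,dy .$$
Equation (2) reads $G=\mathsf SF=\mathbb ER(\cdot+Z)$. Hence $G$ is convex and $C^1$, with $G'>0$ and $G(u)\asymp u^r$ for large $u$. The functions $F(u)$, $G(-u)$ and $G'(-u)$ decay faster than any exponential as $u\to\infty$. The density $f=G'F$ of $Z$ satisfies
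$$\mathsf Sf=G',\tag{7}$$
which is the zero mode.

We record two consequences of $d\ge2$. First, for $y\neq y'$ the level sets of $x\mapsto w(x-y)-w(x-y')$ are null. This excludes ties below. Second, let $z_1,\dots,z_k$ be independent and uniform on centered spheres, $J$ of which have radius at least one. Then, for all $x$,
$$\mathbb P\big(|z_1+\dots+z_k-x|\le b\big)\le C(1+b)^d(1+J)^{-d/2}.\tag{8}$$
This follows from Esseen's concentration inequality, because the Fourier transform of the uniform law on the unit sphere obeys $|\hat\sigma(s)|\le e^{-c\min(s^2,1)}$.

### The relaxed problem

Put $M=1/|\ln(1-q)|$. Take parameters $\tau=1-\varepsilon\in[0,1]$ and $\theta\ge2$, and write
$$F_\theta=F\mathbf 1_{(-\infty,\theta)},\qquad \mathsf S_\theta\phi=\mathsf S(\phi\mathbf 1_{v<\theta}),\qquad \ell=(2\theta)^{1/p}.$$
Both $A\lesssim B$ and $A=\tilde O(B)$ mean $|A|\le\theta^CB$, with $C$ depending only on $d$ and $p$. Outside this Section and Appendix B2 we assume $M\ge2$.

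We work on a torus of side $L$, taken large in terms of $M$ and $\theta$. The graph $\mathcal G$ has Poisson vertices of intensity $\tau M$. Each pair is joined by a Poisson$(1/M)$ number of edges, so it is joined with probability $q$. Each vertex $x$ also carries a Poisson process of *exits* on $(-\infty,\theta)$, with cumulative intensity
$$a(u)=G(u)-\tau\mathsf S_\theta F(u)=\mathbb E\big[R(u+Z)-\tau R(u+Z\wedge\theta)\big].$$
Let $h_x$ be its smallest exit, or $\theta$ if it has none. We have $a=G$ on $(-\infty,-\theta]$, and
$$\varepsilon G'\le a'\le G',\qquad a(\theta)+\mathbb E(h_x)_-\lesssim\varepsilon+e^{-\theta}.\tag{9}$$

A partial matching pays for its edges, and pays $h_x$ for each unmatched vertex $x$. Let $\mathcal L(\mathcal G)$ be the minimum cost. The optimum is almost surely unique and uses only *short* edges, those of length at most $\ell$. An unmatched vertex with $h_x=\theta$ is called a *defect*.

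The cavity field $X_x(\mathcal G)=\mathcal L(\mathcal G)-\mathcal L(\mathcal G-x)$ satisfies
$$X_x(\mathcal G)=h_x\wedge\min_{y\sim x}\big[w(x-y)-X_y(\mathcal G-x)\big].\tag{10}$$
We call the bracket the *score* of $y$. Fields are at most $\theta$, so scores are at least $-\theta$.

Write $\mathcal G+x$ for the graph with a fresh vertex at $x$, and $o$ for the origin. For $|u|\le\theta$ define
$$\hat G(x,u)=a(u)+\tfrac1M\#\{y\in\mathcal G: w(x-y)-X_y(\mathcal G)\le u\},\qquad\hat F=e^{-\hat G},\qquad\delta=\hat G-G .$$
By (10), $\hat F(x,u)=\mathbb P(X_x(\mathcal G+x)>u\mid\mathcal G)$ for $u<\theta$. Similarly, $\hat F(x,\theta)$ is the conditional probability that $x$ is a defect.

Set $\Psi\Gamma=a+\tau\mathsf S_\theta e^{-\Gamma}$. The exits were chosen so that $\Psi G=G$ for all $\tau$ and $\theta$. The residual
$$\xi=\hat G-\Psi\hat G=\delta-\tau\mathsf S_\theta(\hat F-F)\tag{11}$$
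has mean zero, by Mecke's formula.

### The excess cost

From now on, integrals over $u$ in the relaxed problem run over $[-\theta,\theta]$ unless stated otherwise. Define
$$\mathcal C_0=\tau\,\mathbb E[Z\wedge\theta]+\frac{\tau^2}2\int F\,\mathsf S_\theta F,\qquad \mathcal K(\tau,\theta)=L^{-d}\,\mathbb E\mathcal L(\mathcal G)-M\mathcal C_0,$$
and let $B(u)=\mathbb E[\hat F-F+F\delta](o,u)$. Taylor's formula gives
$$0\le B\le\tfrac12\mathbb E\big[\delta^2\max(F,\hat F)\big].\tag{12}$$
Moreover $B\lesssim1$, because $\mathbb E\delta=\tau\mathsf S_\theta(\mathbb E\hat F-F)$.

**Proposition 1.** *We have $\mathcal K(0,\theta)=0$ and*
$$\partial_\tau\mathcal K=M\int B(u)\,du,\qquad\partial_\theta\mathcal K=\tau MB(\theta).$$

*Proof.* Write $\bar F=\mathbb E\hat F$. An extra exit $h$ at $x$ saves $(X_x-h)_+$. Hence a variation $\dot a$ changes the cost per vertex by $-\int\dot a\,\bar F$. Inserting a vertex costs on average $\mathbb E[Z\wedge\theta]+\int(\bar F-F)$, since its field has tail $F$ below $-\theta$.

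The $\tau$-derivative of $\mathbb E\mathcal L/(ML^d)$ is therefore
$$\mathbb E[Z\wedge\theta]+\int(\bar F-F)+\tau\int\bar F\,\mathsf S_\theta F .$$
On functions of $u$ alone, $\mathsf S_\theta$ has the symmetric kernel $\rho(u+v)$. The last term thus equals $\int F(\mathbb E\delta+\tau\mathsf S_\theta F)$, which gives the first identity.

Raising $\theta$ charges each defect, and $\partial_\theta a(u)=-\tau\rho(u+\theta)F(\theta)$. The $\theta$-derivative is therefore $\tau[\bar F+\tau F\,\mathsf S_\theta\bar F](\theta)$. The same expression with $F$ in place of $\bar F$ is $\partial_\theta\mathcal C_0$. ∎

## III. Fluctuations of the cavity fields

The sets of unmatched vertices of $\mathcal G$ and $\mathcal G-x$ differ in exactly one vertex, the *terminal* $\mathsf t(x)$. It equals $x$ if $x$ is unmatched. Otherwise it is the terminal, in $\mathcal G-x$, of the partner of $x$. This description proves the claim by induction.

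Let $W(y|o)$ be the interval between $X_y(\mathcal G)$ and $X_y(\mathcal G+o)$. Unless it is a single point, it lies in $[-\theta,\theta]$. An extra exit $h$ at $y$ is used in exactly one of the two optima precisely when $h\in W(y|o)$, and then $y$ is the terminal of $o$. Mecke's formula for the exits gives the sum rule
$$\mathbb E\sum_{y\in\mathcal A}\int_{W(y|o)}a'(h)\,dh\le\mathbb P(\mathsf t(o)\in\mathcal A).\tag{13}$$
Here $\mathcal A\subset\mathcal G$ is any set determined by the positions and edges of $\mathcal G+o$.

Put
$$\chi=\mathbb E\sum_{|y|\le2\ell}|W(y|o)|,\qquad\pi=\mathbb P(|\mathsf t(o)|\le3\ell).$$

**Lemma 1.** $\chi\lesssim1+\pi/\varepsilon$.

*Proof.* By (9) and (13), the positive parts of the intervals with $|y|\le3\ell$ have expected total length at most $\pi/(\varepsilon G'(0))$. The vertices joined to $o$ by a short edge contribute $\tilde O(1)$ to $\chi$.

Take any other $y$, and a negative $v$ in the interior of $W(y|o)$. By (10), some neighbor $z$ of $y$, along a short edge, has its two scores on opposite sides of $v$. The positive number $w(y-z)-v$ then lies in $W(z|o)$, computed without $y$. Summing over $y$ by Mecke's formula bounds the negative parts by $R(2\theta)$ times the positive parts. ∎

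Next we compute the covariance of $\xi=\xi(o',u')$ and $\xi'=\xi(o'',u'')$. Let $\phi_x$ be the indicator of $X_x(\mathcal G+x)\ge w(x-o')-u'$, and $\phi_x^y$ the same indicator in $\mathcal G+x+y$. Define $\phi'$ likewise from $(o'',u'')$.

The variable $\xi$ is $M^{-1}$ times the sum of these indicators over the vertices of $\mathcal G$, minus $\tau\int\mathbb E[\phi_x\mid\mathcal G]\,dx$. Applying Mecke's formula to the four products gives
$$\mathbb E\,\xi\xi'=\frac\tau M\int\mathbb E\,\phi_x\phi'_x\,dx+\tau^2\iint\mathbb E\,(\phi_x^y-\phi_x)(\phi_y'^{\,x}-\phi'_y)\,dx\,dy .\tag{14}$$
The last factor vanishes unless $w(y-o'')-u''\in W(y|x)$. The set of $o''$ for which this happens has volume at most $\rho(2\theta)|W(y|x)|$. When $o'=o''$, only pairs with $|x-y|\le2\ell$ contribute. Translation invariance then yields
$$\mathbb E\,\xi(o,u)^2\lesssim(1+\chi)/M.$$

To pass from $\xi$ to $\delta$ we need a stability estimate that is uniform in the mass. It is proved in Appendix A.

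**Lemma 2.** *If $\hat G(x,u)\ge0$ is bounded, measurable and nondecreasing in $u$, then $\|\hat G-G\|\lesssim\|\hat G-\Psi\hat G\|$ in $L^2(dx\,du)$.*

Square this bound and take expectations. By stationarity, $\int\mathbb E\delta^2du\lesssim\int\mathbb E\xi^2du$. Equation (11) turns this into a pointwise bound, and Lemma 1 gives
$$\sup_{|u|\le\theta}\mathbb E\,\delta(o,u)^2\lesssim\frac{1+\pi/\varepsilon}M\lesssim\frac1{\varepsilon M}.\tag{15}$$

## IV. One-loop contributions

Let $\mathcal E_E^\theta$, $P^\theta_E$ and $O_E^\theta$ be given by (5) with $F_\theta$ in place of $F$. Appendix C shows that $P_E\le CE^{-d/2}$.

**Proposition 2.** *For fixed $\tau<1$ and $\theta$, as $M\to\infty$ and $L\to\infty$,*
$$\mathcal K(\tau,\theta)\to\Phi(\tau,\theta):=\frac{\tau^2}4\int F\,\mathsf S_\theta F+\sum_{E\ge3}\tau^E\mathcal E^\theta_E .$$

*Proof.* In this proof constants may depend on $\tau$ and $\theta$.

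*a. Locality.* Consider a ball of fixed graph radius around $o$, using short edges only. Its size has bounded moments. It converges in total variation to the corresponding ball of a tree, in which the children of $x$ form a Poisson process of intensity $\tau$ within distance $\ell$ of $x$.

Running (10) from extreme boundary values encloses $X_o$ between variables with tails $e^{-\Psi^ka}$ and $e^{-\Psi^{k+1}a}$. Since $\Psi$ reverses order, the even and odd iterates converge uniformly to limits $\Gamma^-\le G\le\Gamma^+$, with $\Gamma^\pm=\Psi\Gamma^\mp$.

The limits agree by a symmetry argument of the kind used in Ref. [16]. Let $Z^\pm\le\theta$ be independent, with tails $e^{-\Gamma^\pm}$ below $\theta$. Their total masses are
$$1=e^{-\Gamma^\pm(\theta)}+\int_{-\infty}^\theta e^{-\Gamma^\pm}da+\tau\,\mathbb ER(Z^++Z^-).$$
As $a'>0$, this forces $\Gamma^+=\Gamma^-=G$. The cavity fields near $o$ therefore converge to those of the tree. There, disjoint subtrees have independent fields distributed as $Z\wedge\theta$.

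On the tree, follow the minimizers in (10) from the root until a vertex is left unmatched. Let $n_k$ be the expectation of $G'(X_o)$ on the event that this takes at least $k$ steps. Mecke's formula and (7) give $n_{k+1}\le\tau n_k$, so the path is finite. The graph distance from $o$ to $\mathsf t(o)$ is thus tight as $M\to\infty$. By (9) and (13),
$$\lim_{k\to\infty}\limsup_{M\to\infty}\ \mathbb E\sum_{\operatorname{dist}(o,y)>k}|W(y|o)|=0.\tag{16}$$

*b. Linearization.* Fix $b>0$ and put $\psi(t)=\operatorname{sgn}(t)(|t|-b)_+$. Let $\xi=\xi(o,u)$, and let $\xi^x$ be its value in $\mathcal G+x$. Mecke's formula gives
$$\mathbb E\,\xi\psi(\xi)=\tau\int_{|x|\le\ell}\mathbb E\,\phi_x\,[\psi(\xi^x)-\psi(\xi)]\,dx .$$

Split $M|\xi^x-\xi|$ according to the graph distance from $x$ of the vertex, present or fresh, whose indicator changes. Distances up to $k$ contribute at most a constant times the size of the $k$-ball of $x$. By (16) and the volume bound following (14), the rest is small in $L^1(dx\,d\mathbb P)$ for large $k$. So $M|\xi^x-\xi|$ is asymptotically uniformly integrable. Both $\xi$ and $\xi^x$ tend to zero in measure, and hence $M\,\mathbb E(|\xi|-b)_+^2\to0$.

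We also have
$$|\delta|\le|\Psi^k\hat G-G|+\sum_{i<k}\mathsf S_\theta^i|\xi|.$$
The first term is uniformly small for large $k$, because $\Psi^k\hat G$ lies between $\Psi^{k-1}a$ and $\Psi^ka$. It follows that $M\int\mathbb E(|\delta|-b)^2_+\to0$ for every $b>0$. Together with (15), this gives $M\int\mathbb E\,\delta^2\min(1,|\delta|)\to0$. We may therefore expand the exponential in $B$ and in (11):
$$M\int B=\frac M2\int F\,\mathbb E\delta^2+o(1),\qquad\delta=\sum_{i\ge0}(-\tau\mathsf S_\theta F)^i\xi+o(M^{-1/2}).\tag{17}$$
In the second formula $F$ acts by multiplication, and the norm is $\sup_u\|\cdot\|_{L^2(\mathbb P)}/G'(u)$. By (7), the operator $\tau\mathsf S_\theta F$ has norm at most $\tau$.

*c. The covariance.* By (16), only pairs joined by a path $x_i,\dots,x_j$ in the tree survive in the last term of (14). Let $Y_l$ be the field of $x_l$ with its neighbors on the path removed. These fields are independent, with tail $F_\theta$.

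Propagate a threshold $u_i$ forward along the path by $u_l=w(x_l-x_{l-1})-u_{l-1}$. Iterating (10) gives
$$\mathbf 1\{X_{x_i}>u_i\}=\sum_{k=i}^j(-1)^{k-i}\prod_{l=i}^k\mathbf 1\{Y_l>u_l\}.$$
Deleting $x_j$ removes exactly the last term. The same holds from the other end, with thresholds $v_l$ propagated backward. The product in (14) thus has mean $\prod_{l=i}^jF_\theta(u_l\vee v_l)$. The first term of (14) is the case $i=j$.

Inserting this in (17) closes the path into a polygon through $o$. With $n=E-1$,
$$M\int B\to\frac12\sum_{E\ge2}\tau^{E-1}\iint F_\theta(u)\,\Sigma_E\,du\,d\mathbf x,\tag{18}$$
$$\Sigma_E=\sum_{1\le i\le j\le n}(-1)^{i-1+n-j}\prod_{l=1}^{i-1}F_\theta(u_l)\prod_{l=i}^jF_\theta(u_l\vee v_l)\prod_{l=j+1}^nF_\theta(v_l).$$
Here $u_0=v_E=u$, $u_l=w_l-u_{l-1}$ and $v_{l-1}=w_l-v_l$. The integrand vanishes for $u\le-\theta$. For $E=2$ the integral is $\int F\,\mathsf S_\theta F$.

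*d. Cancellations.* Let $E\ge3$. Almost everywhere, $u_l-v_l$ is nonzero and alternates in sign. Call $l\in\{0,\dots,n\}$ positive if $u_l>v_l$, and negative otherwise. Put
$$g_k=\prod_{l=1}^kF_\theta(u_l)\prod_{l=k+1}^nF_\theta(v_l).$$
In $F_\theta(u)g_k$, consecutive arguments add up to the edge cost on every edge except the $(k+1)$-st. On that edge they exceed the cost by $u_k-v_k$. Relabeling the polygon shows that
$$\iint F_\theta(u)\,g_k\,\mathbf 1\{k\text{ positive}\}\,du\,d\mathbf x=P_E^\theta .$$
The product indexed by $[i,j]$ is at most $\min(g_{i-1},g_i)$, and one of $i-1$ and $i$ is positive. Its integral is therefore at most $2P_E$, which justifies the rearrangement in (18).

Removing a positive first index or a negative last index from $[i,j]$ preserves the product and flips its sign. Group the intervals by what remains after these removals.

- A nonempty remainder starts with a negative index and ends with a positive one. Its group cancels unless the remainder is $[1,n]$. That case requires $E$ odd and $n$ positive, and its sign is $+1$.
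- An empty remainder sits just after a positive index $k$. Its group consists of those of $[k,k]$, $[k+1,k+1]$ and $[k,k+1]$ that lie in $[1,n]$. The group sums to $(-1)^Eg_k$.

In the surviving term $[1,n]$, consecutive arguments exceed the edge cost on every edge by the same amount $2t=u_n-v_n>0$. They are therefore the numbers $y_l+t$ of Eq. (5), and the integral is $O_E^\theta$. This term is at most $g_n$, so $O_E^\theta\le P_E^\theta$.

The integral in (18) thus equals $(-1)^EE\,P_E^\theta+O_E^\theta=2E\,\mathcal E_E^\theta$. Integrating Proposition 1 in $\tau$, with (15) for domination, completes the proof. ∎

## V. The zero-mass limit

With only $\pi\le1$, the bound (15) leaves the divergent integral $\int d\varepsilon/\varepsilon$. We need to know that the terminal is rarely close to the starting point. This must include the range $\varepsilon M\le1$, where (15) gives no smallness. We obtain it by comparison with a more massive system.

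**Lemma 3.** *If $\eta:=\max(\varepsilon,M^{-1/3})\ge e^{-\theta}$, then $\pi\lesssim\eta^{1/16}$.*

*Proof.* We may assume $\eta\le1/2$. Construct a reference graph $\mathcal G^\circ$ with parameter $1-\eta$ by thinning the vertices of $\mathcal G$ and adding exits. Denote its fields by $X^\circ$.

Give an edge from the fresh vertex $o$ to $y$ the *reference score* $\theta\wedge(w(y)-X^\circ_y)$, or $\theta$ if $y\notin\mathcal G^\circ$. Given both graphs, the reference scores below $\theta$ form a Poisson process. By (9) and (15), its cumulative intensity $\Lambda$ satisfies
$$\sup_u\mathbb E(\Lambda-G)^2\lesssim\eta^2,\qquad\mathbb E\sup_u(\Lambda-G)^2\lesssim\eta .\tag{19}$$
The second bound follows from the first by monotonicity, using a grid of mesh $\sqrt\eta$.

Let $T_1\le T_2\le T_3$ be the smallest reference scores, completed by $\theta$ if necessary. Let $T_*$ be the reference score of the edge with the smallest true score. If no true score is below $\theta$, set $T_*=\theta$.

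*a. The true choice is among the best two.* Define the same quantities at each $x\in\mathcal G$, using the graphs without $x$. Put
$$I_x=\sum_{y\neq z}|X^\circ_z(\mathcal G^\circ-x)-X_z^\circ(\mathcal G^\circ-x-y)|,$$
where $y,z\in\mathcal G^\circ$ are joined to $x$ by short edges. Lemma 1 gives $\mathbb EI_o\lesssim1/(\eta M)\le\eta$. Let
$$D_x=T_1+T_2+(T_*-T_2)_+-I_x,$$
and note that $D_x\le2\theta$. Call $x$ regular if it belongs to $\mathcal G^\circ$ and has no exit there. This fails with probability $\tilde O(\eta)$.

Suppose the true optimum matches two regular vertices $x$ and $y$. At $x$, the sum of $T_*$ and the best reference score among the other edges is $T_1+T_2+(T_*-T_2)_+$. Applying (10) in $\mathcal G^\circ-y$ gives
$$w(x-y)-X^\circ_y(\mathcal G^\circ-x)+X_x^\circ(\mathcal G^\circ-y)\ge D_x .$$
Adding the symmetric inequality yields $2w(x-y)\ge D_x+D_y$. An unmatched regular vertex has $2h_x=2\theta\ge D_x$. Summing over vertices and using (9),
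$$\mathbb ED_o\le2(\mathcal C_0+\mathcal K/M)/\tau+\tilde O(\eta).$$

Proposition 1 and (15) give $\mathcal K/M\lesssim\int_0^1\min(1,1/(sM))\,ds\lesssim\eta$. By (9) and (19), both $2\mathcal C_0/\tau$ and $\mathbb E(T_1+T_2)$ equal $-2\theta+\int(2+G)F+\tilde O(\eta)$. Therefore
$$\mathbb E(T_*-T_2)_+\lesssim\eta.$$

By (19), $\mathbb P(T_3=\theta)\lesssim\eta$. Also, a given interval of length $2\sqrt\eta$ contains two scores below $\theta$ with probability $\tilde O(\eta)$. So $\mathbb P(T_3-T_2\le\sqrt\eta)\lesssim\sqrt\eta$. Since $T_*>T_2$ implies $T_*\ge T_3$, we conclude that $\mathbb P(T_*>T_2)\lesssim\sqrt\eta$.

*b. The true choice is the best one.* Condition on both graphs and on the best true neighbor, or on its absence. The edges with larger true score are still Poisson. So the number $n$ of edges with reference score below $T_*$ is conditionally Poisson.

Every Poisson variable satisfies $\mathbb P(n\ge2)\ge\mathbb P(n\ge1)^2/4$. The event $n\ge2$ is $T_*>T_2$, so Jensen's inequality gives
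$$\mathbb P(T_*\ne T_1)\lesssim\eta^{1/4}.$$

*c. The terminal spreads out.* Insert $o$ in both graphs. Let $Y=\mathsf t(o)$ be its true terminal and $U=X_o^\circ$ its reference field. Let $\nu$ be the law of $(Y,U)$, weighted by $G'(U)$.

Outside an event of probability $\tilde O(\eta^{1/4})$, we have $U=T_1<\theta$, and $Y$ is the terminal in $\mathcal G$ of the best reference neighbor. A vertex $y$ with reference score $T<\theta$ is that neighbor with conditional probability $qe^{-\Lambda(T-)}$. By (19), we may replace the exponential by $F(T)$. For $|\phi|\le1$, Mecke's formula then gives
$$\int\phi\,d\nu=\mathbb E\int f(w(y)-U)\,\phi\big(y+Y,\,w(y)-U\big)\,dy+\tilde O(\eta^{1/4}).$$
Here we used $qM=1+O(1/M)$, and the fact that scores above $\theta$ contribute $\tilde O(e^{-\theta})$.

By (7), the move $(Y,u)\to(Y+y,\,w(y)-u)$ with density $f(w(y)-u)/G'(u)$ is a Markov kernel $\mathsf Q$. We have shown that $\|\nu-\nu\mathsf Q\|_{TV}\lesssim\eta^{1/4}$.

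Two consecutive values of $u$ have nonnegative sum. From $u\ge0$ a step has length at least one with probability at least $F(1)/2$, because $\rho$ is nondecreasing. Given the values of $u$, the directions are independent and uniform. Thus (8) bounds by $\tilde O(1/k)$ the probability that $k$ steps end in a given ball of radius $3\ell$. Wrapping around the torus is negligible for large $L$. Consequently
$$\nu(|Y|\le3\ell)\lesssim k\eta^{1/4}+1/k,$$
which is $\tilde O(\eta^{1/8})$ for $k=\lceil\eta^{-1/8}\rceil$.

It remains to remove the weight. Convexity gives $G(u)\le G(-\theta)+2\theta G'(u)$ for $|u|\le\theta$. With (9) and (19), this yields $\mathbb P(G'(U)<b)\lesssim b+\eta$. Hence $\pi\lesssim\eta^{1/8}/b+b+\eta$, and we take $b=\eta^{1/16}$. ∎

To move $\theta$ we use the following estimate, proved in Appendix B1.

**Lemma 4.** *Fix $A$. For $\tau\ge1/2$ and $\theta\ge\theta_0(A)$, let $\mathcal N$ be the event $\hat G(o,\theta)<\theta^{1/4}$.*

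*(a) If $\varepsilon\ge\theta^{-A}$, then $\mathbb P(\mathcal N)\le Ce^{-\varepsilon M}$.*

*(b) If $M\le\theta^A$, then the probability that $\mathcal N$ occurs and $\mathcal G$ has a defect $z$ with $w(z)\le\theta$ is at most $Ce^{-\theta^{1/4}}$.*

*Proof of the Theorem.* Appendix B2 shows that $\mathcal K$ has a limit as $L\to\infty$, which we denote by the same symbol. It also shows that the limit (1) exists, with
$$\hat{\mathcal E}(q)=(qM)^{1/r}\big[\mathcal E_{\rm mf}+\mathcal K(1,\infty)/M\big].\tag{20}$$
Since $\mathcal K\ge0$, this gives the lower bound.

By Proposition 1, Eqs. (12) and (15), and Lemma 3, there is $C_0\ge1$ such that
$$0\le\partial_\tau\mathcal K\le\theta^{C_0}\min\big(M,\ \eta^{1/16}/\varepsilon\big)\qquad\text{whenever }\eta\ge e^{-\theta}.\tag{21}$$
Set $A=32C_0$, $\theta_n=2^n$ and $\varepsilon_n=\theta_n^{-A}$. Fix a large $n_0$, and let $n_1$ be the last $n$ with $\varepsilon_n\ge M^{-1/3}$. We go from $(1-\varepsilon_{n_0},\theta_{n_0})$ to $(1,\infty)$ in three stages.

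*First stage.* For $n_0\le n<n_1$, raise $\theta_n$ to $\theta_{n+1}$, and then lower $\varepsilon_n$ to $\varepsilon_{n+1}$. During the first move, (12), (15) and Lemma 4(a) give
$$\partial_\theta\mathcal K\lesssim e^{-\theta^{1/4}}/\varepsilon_n+Me^{-M^{2/3}}.$$
Here we used that $|\delta(o,\theta)|\lesssim1$ on $\mathcal N$. By (21), the second move raises $\mathcal K$ by at most $C2^{-n}$. The total increase is $O(2^{-n_0})+o(1)$ as $M\to\infty$.

*Second stage.* At $\theta_{n_1}\asymp M^{1/(3A)}$, lower $\varepsilon$ to zero. By (21), the increase is $O(M^{1/96-1/48}\ln M)=o(1)$.

*Third stage.* At $\tau=1$, raise $\theta$ to infinity. The density of defects is $M\,\mathbb E\hat F(o,\theta)$. Those with no other defect within distance $\theta^{1/p}$ have density at most $C\theta^{-r}$.

Deleting a defect leaves the other defects unchanged. By Mecke's formula and Lemma 4(b), applied with $4A$, the remaining defects have density at most $CMe^{-\theta^{1/4}}$. Since $B(\theta)\le\mathbb E\hat F(o,\theta)+\tilde O(e^{-\theta})$, we get
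$$\partial_\theta\mathcal K\le C\theta^{-r}+CMe^{-\theta^{1/4}}.$$
Because $r>1$, the integral over $[\theta_{n_1},\infty)$ is $o(1)$.

Proposition 2 now shows that $\mathcal K(1,\infty)$ converges, as $M\to\infty$, to the finite number $\lim_n\Phi(1-\varepsilon_n,\theta_n)$. The function $\Phi$ inherits monotonicity in both arguments from $\mathcal K$. We may therefore send $\theta\to\infty$ first:
$$\lim_{M\to\infty}\mathcal K(1,\infty)=\frac14\int_{\mathbb R}FG+\lim_{\tau\uparrow1}\sum_{E\ge3}\tau^E\mathcal E_E .$$
We have $|\mathcal E_E|\le P_E\le CE^{-d/2}$. The series thus converges absolutely for $d\ge3$. For $d=2$ it converges to its Abel sum, by Littlewood's Tauberian theorem for coefficients of size $O(1/E)$.

Finally, $(qM)^{1/r}=1-q/(2r)+O(q^2)$, and $\mathcal E_{\rm mf}/(2r)=\frac14\int FG$ by (3). The double-edge term therefore cancels in (20), and (6) follows. ∎

## VI. Conclusions and perspectives

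The polygonal approximation of Ref. [1], evaluated at the mean field saddle point, is the tangent to $\hat{\mathcal E}(q)$ at $q=0$, extrapolated to $q=1$. For $p=1$, the numerical values reported there give slopes of about $-0.0088$ in $d=2$ and $-0.0069$ in $d=3$. The simulated differences $\hat{\mathcal E}(1)-\mathcal E_{\rm mf}$ are about $-0.0122$ and $-0.0096$ [7].

The theorem does not control the error of this extrapolation. The order of the remainder in (6) also remains open. In low dimension, the zero mass may produce terms that are not integer powers of $q$.

## Appendix A: Stability of the mean field equation

We prove Lemma 2. The operator $\mathsf S_\theta$ has $L^2$ norm at most $R(2\theta)$, and $|\Psi\Gamma-\Psi\Gamma'|\le\tau\mathsf S_\theta|\Gamma-\Gamma'|$ for nonnegative $\Gamma,\Gamma'$. If $\tau R(2\theta)\le1/2$, the lemma follows by contraction. We may therefore assume $1/\tau\lesssim1$.

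*a. Smoothing.* The image of Lebesgue measure on $\{w<2\theta\}$ under $z\mapsto(z,w(z))$ has Fourier transform
$$\int_0^{2\theta}\rho(t)\,e^{i\omega t}\,\hat\sigma(|k|t^{1/p})\,dt .$$
This is $\tilde O((1+|k|)^{-1/2})$, since $|\hat\sigma(s)|\le Cs^{-1/2}$. Integration by parts shows that it is also $\tilde O((1+|k|)/|\omega|)$. So it is $\tilde O((1+|k|+|\omega|)^{-1/4})$. For $j=4d+5$, Fourier inversion shows that $\mathsf S_\theta^j$ has a kernel of size $\tilde O(1)$ and spatial range $j\ell$.

Put $\Gamma=\Psi^j\hat G$ and $\zeta(x)=\sup_u|\Gamma-\Psi\Gamma|(x,u)$. Then
$$\|\Gamma-\hat G\|+\|\zeta\|\lesssim\|\hat G-\Psi\hat G\|.$$
It suffices to prove $\|\Gamma-G\|\lesssim\|\zeta\|$.

*b. Quantiles.* The function $\Gamma$ is nondecreasing in $u$ and equals $G$ at $u=-\theta$. Extend it by $G$ below $-\theta$. On sites $\alpha=(x,v)$, with measure $d\mu=dx\,f(v)\,dv$, define
$$V_\alpha=\theta\wedge\inf\{u:\Gamma(x,u)\ge G(v)\},\qquad s_\alpha=V_\alpha-v\wedge\theta .$$
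Then $|s|\le2\theta$, and $V_{(x,Z)}$ has tail $e^{-\Gamma(x,u)}$ for almost every $u<\theta$. Hence, for $\beta=(y,v')$ and almost every $u$,
$$\Psi\Gamma(x,u)=a(u)+\tau\,\mu\{\beta:u+V_\beta>w(x-y)\}.$$
The same formula holds for $G$, with $v'\wedge\theta$ in place of $V_\beta$. Pairs with $V_\alpha+V_\beta=w(x-y)$ form a null set. Otherwise, by Cauchy–Schwarz, some function $w(\cdot-y)-w(\cdot-y')$ with $y\ne y'$ would have a level set of positive measure.

Write $z_{\alpha\beta}=w(x-y)-v\wedge\theta-v'\wedge\theta$. If $s_\alpha>0$, let $u\uparrow V_\alpha$ in $\Gamma(x,u)<G(v\wedge\theta)$. If $s_\alpha<0$, let $u\downarrow V_\alpha$ in $\Gamma(x,u)\ge G(v\wedge\theta)$. Since $a$ is nondecreasing, both cases give
$$\tau s_\alpha\int\big[\mathbf 1\{z_{\alpha\beta}<s_\alpha+s_\beta\}-\mathbf 1\{z_{\alpha\beta}<0\}\big]\,d\mu(\beta)\le\zeta(x)|s_\alpha| .$$

Let $m(x)=\mathbb E|s_{(x,Z)}|=\int|e^{-\Gamma}-F|\,du$. Integrating over $\alpha$ and symmetrizing,
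$$\mathcal D:=\iint|s_\alpha+s_\beta|\,\mathbf 1\{z_{\alpha\beta}\text{ lies between }0\text{ and }s_\alpha+s_\beta\}\,d\mu\,d\mu\lesssim\|\zeta\|\,\|m\| .\tag{A1}$$

*c. Triangles.* Call a pair *$\lambda$-violated* if $z_{\alpha\beta}$ and $s_\alpha+s_\beta$ have the same sign and $|z_{\alpha\beta}|<\lambda<|s_\alpha+s_\beta|$. Let $n(\lambda)$ be the measure of such pairs. Then $\int_0^\infty n(\lambda)\,d\lambda\le\mathcal D$.

Take $\lambda$ below a small constant $\lambda_0$. Distribute $x_1$ by Lebesgue measure. Choose $x_2$ and $x_3$ uniformly in small balls, so that the triangle is nearly equilateral with edge costs near $2$. Choose $z_{12}$, $z_{13}$ and $-z_{23}$ uniformly in $(0,\lambda)$. Solving $v_i+v_k=w(x_i-x_k)-z_{ik}$ defines three sites with $v_i$ near $1$.

Each pair of these sites has density at most $C/\lambda$ with respect to $\mu\otimes\mu$. Indeed, $z_{ik}$ randomizes $v_i+v_k$ on scale $\lambda$, while $v_i-v_k$ depends on the third position with nonvanishing gradient. The first site has density bounded below for $v_1$ in a fixed interval $J_0\subset[3/4,5/4]$.

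If no side is violated, then
$$2s_1=(s_1+s_2)+(s_1+s_3)-(s_2+s_3)\le3\lambda.$$
Reversing the signs of the $z_{ik}$ treats negative $s_1$. Therefore $\mu\{v\in J_0,\ |s|>2\lambda\}\le Cn(\lambda)/\lambda$.

Now let $v\ge-1/2$ and $|s_\alpha|>3\lambda$. Consider the sites $\beta$ with $v'\in J_0$, $|z_{\alpha\beta}|<\lambda$, and $z_{\alpha\beta}$ of the sign of $s_\alpha$. They have measure at least $c\lambda$. For each of them, either the pair is violated or $|s_\beta|>2\lambda$. Each $\beta$ is used by a set of $\alpha$ of measure $\tilde O(\lambda)$. Hence
$$\lambda\,\mu\{v\ge-\tfrac12,\ |s|>3\lambda\}\lesssim n(\lambda).$$
Integrating over $\lambda\le\lambda_0$ and using $|s|\le2\theta$, we obtain
$$\int_{v\ge-1/2}s^2\,d\mu\lesssim\mathcal D .\tag{A2}$$

*d. Conclusion.* For $u>0$, the difference $|e^{-\Gamma}-F|(x,u)$ is the probability that $Z$ lies in an interval with endpoint $u$. A fixed fraction of this probability comes from $Z\ge-1/2$. So
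$$\int_0^\theta|e^{-\Gamma}-F|\,du\le C\,\mathbb E\big[|s_{(x,Z)}|;\ Z\ge-\tfrac12\big].$$
For $u<0$ we use
$$|e^{-\Gamma}-F|\le|\Gamma-G|\le\zeta+\mathsf S_\theta|e^{-\Gamma}-F|,\tag{A3}$$
whose last term then involves only positive arguments. With (A1) and (A2), this gives $\|m\|^2\lesssim\|\zeta\|\|m\|+\|\zeta\|^2$. Thus $\|m\|\lesssim\|\zeta\|$.

Inequality (A3) holds for all $|u|\le\theta$. Iterating it $j$ times and using the bounded kernel of $\mathsf S_\theta^j$ yields $\|\Gamma-G\|\lesssim\|\zeta\|+\|m\|\lesssim\|\zeta\|$. ∎

## Appendix B: Unmatched vertices

### 1. Proof of Lemma 4

Let $\mathcal B$ be the set of vertices with $w(y)\le\sqrt\theta$ and $h_y\ge0$. Let $\mathcal B^+$ be the set of vertices within distance $2\ell$ of $o$. Except with probability $Ce^{-cM\sqrt\theta}$, we have $|\mathcal B|\ge cM\sqrt\theta$ and $|\mathcal B^+|\lesssim M$.

Put $m=\lceil\varepsilon M\rceil$ in case (a), and $m=1$ in case (b). For $m\le s\le M$, the set $\mathcal B^+$ has at most $\theta^{(C+A)s}$ subsets of size $s$. Each has a binomial number of outside neighbors in $\mathcal B$, with mean at least $cs\sqrt\theta$. By Chernoff's bound, all these subsets have at least $\theta^{1/3}s$ neighbors in $\mathcal B$, except with probability $Ce^{-cm\sqrt\theta}$.

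There is a number $\lambda$, with $\sqrt\theta\le\lambda\le C\theta^{1-c}$, such that $|w(v-y)-w(v)|\le\lambda$ for all $y\in\mathcal B$ and $v\in\mathcal B^+$. Call $v\in\mathcal B^+$ *$j$-free* if it can be deleted at extra cost at most $2j\lambda-w(v)$, by rearranging the optimum on a set of at most $2j$ vertices closed under taking partners.

The following vertices are 1-free:

- unmatched vertices of $\mathcal B$;
- partners of vertices $y\in\mathcal B$ with $h_y\le1$;
- defects $z$ with $w(z)\le\theta$.

In case (a), the number of $y\in\mathcal B$ with $h_y\le1$ is Poisson with mean at least $c\varepsilon M\sqrt\theta$. So in both cases there are at least $m$ vertices that are 1-free, outside an event of the allowed probability.

Let $v$ be $j$-free, and let $y\in\mathcal B$ be a neighbor outside its rearranged set. If $y$ is unmatched, it is 1-free. Otherwise, matching $v$ to $y$ shows that the partner of $y$ is $(j+1)$-free. Thus $s$ vertices that are $j$-free, with $m\le s\le M$, yield at least $(\theta^{1/3}-2j)s$ that are $(j+1)$-free.

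For some $j\le4A+4$ there are therefore at least $\theta^{1/4}M$ vertices that are $j$-free. Each satisfies $w(v)-X_v\le2j\lambda<\theta$. Hence $\hat G(o,\theta)\ge\theta^{1/4}$. ∎

### 2. The thermodynamic limit

Fix $q$. Deleting the short edges between cubes of side $b$ changes $\mathbb E\mathcal L/L^d$ by $O(1/b)$. Hence this quantity converges as $L\to\infty$.

Take $\tau=1$ and $N=ML^d$. Replacing the Poisson number of vertices by $N$ changes $\mathbb E\mathcal L$ by $O(\sqrt N)$. The relaxed cost is at most the rescaled perfect cost $L^p\mathcal E_N^*$.

For the reverse bound we complete the relaxed optimum. Among $n$ points, the largest set with no open pair has expected size at most $C_q\ln(2+n)$, by a union bound. Cutting the torus into cubes shows that any set with no open pair of cost below $t$ has expected density at most $C_qt^{-r}\ln t$, for $2\le t\le CL^p$. The defects form such a set with $t=2\theta$. The other unmatched vertices have density at most $Ma(\theta)$.

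For $t=2\theta,4\theta,\dots$, add a maximal matching of the remaining vertices by open pairs of cost below $t$. Once $t$ exceeds all open costs, $O(\ln N)$ vertices remain on average. Pairing them arbitrarily costs $O(L^p\ln N)=o(L^d)$. By (9), the total extra cost per volume is $O(\theta^{1-r}\ln\theta)$, which vanishes as $\theta\to\infty$.

Since $\mathcal C_0\to\mathcal E_{\rm mf}$ in the same limit, this proves that (1) exists and is given by (20).

## Appendix C: Mean field integrals

*Equation (3).* The primitive of $R$ is $tR(t)/(r+1)$. Hence $(r+1)\int FG=2\,\mathbb E[ZG(Z)]$. Integration by parts gives
$$\mathbb E[Z(G(Z)-1)]=-\int u\,(FG)'\,du=\int FG.$$
Together these yield $\mathbb EZ=\frac{r-1}2\int FG$.

*Decay of the polygons.* Put $n=E-1$. In $P_E$, first integrate over the directions of the first $n$ edges, at fixed $u_0,\dots,u_n$. By (8), the closing condition has probability at most
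$$C\,\mathbf 1\{u_0+u_n>0\}\,(1+u_0+u_n)^r\,(1+J)^{-d/2},$$
where $J$ counts the indices with $u_{i-1}+u_i\ge1$. For any $c>0$ we have $(1+J)^{-d/2}\le(cn)^{-d/2}+2^{cn-J}$. Therefore
$$P_E\le C(cn)^{-d/2}\operatorname{tr}(\mathsf H^n\tilde{\mathsf K})+C\,2^{cn}\operatorname{tr}(\tilde{\mathsf H}^n\tilde{\mathsf K}).$$
Here $\mathsf H=\mathsf H(0,0)$, and $\tilde{\mathsf H}$ is the same kernel halved on $u+v\ge1$. The kernel $\tilde{\mathsf K}$ is $\sqrt{F(u)F(v)}\,(1+u+v)^r\,\mathbf 1\{u+v>0\}$. All three operators are Hilbert–Schmidt.

By (7), the positive function $g=G'\sqrt F$ satisfies $\mathsf Hg=g$, so $\|\mathsf H\|=1$. Moreover $\tilde{\mathsf H}g<g$ everywhere. Pairing this inequality with a nonnegative top eigenfunction of $\tilde{\mathsf H}$ gives $\|\tilde{\mathsf H}\|<1$. Choosing $c$ small, we obtain $P_E\le CE^{-d/2}$.
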